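# Exact Conditions on the Objective and the Noise for Convergence of Block Stochastic Gradient Descent under Arbitrary Update Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when Block Stochastic Gradient Descent (BSGD) converges if nothing is assumed about the order or the relative frequency of the coordinate updates. The objective on $\mathbb R^n$ may be convex and $C^1$, or nonconvex and $C^n$. The errors may be biased and need not be summable. They need only satisfy the Kushner–Clark condition, with each coordinate timed by its own step sizes. We characterize the objectives for which the value and the gradient converge along every bounded run with such errors. The class contains every convex $C^1$ function and almost every $C^n$ function. A growth condition makes the iterates bounded. If moreover the stationary points are totally disconnected and each coordinate's step sizes have infinite sum, the noise condition is necessary and sufficient for convergence to a stationary point. Almost sure convergence follows for noisy and for finite-difference gradients. Counterexamples show that $C^n$ cannot be replaced by $C^{n-1}$, nor the growth condition by coercivity.

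## 1 Introduction

### 1.1 Brief Literature Review

Let $J:\mathbb R^n\to\mathbb R$, $n\ge2$, be a $C^1$ function with gradient $g=\nabla J$. BSGD is the recursion

$$\theta_{t+1,i}=\theta_{t,i}+\beta_{t,i}\,[-g_i(\theta_t)+\xi_{t+1,i}],\qquad i\in[n].\tag{1}$$

Here $\xi_{t+1}$ is the error in the gradient, and the step size $\beta_{t,i}\ge0$ is zero when coordinate $i$ is not updated. The natural minimal requirement on the schedule is

$$\sum_t\beta_{t,i}=\infty,\qquad\forall i\in[n].\tag{2}$$

Reddy and Vidyasagar [1] consider $\beta_{t,i}\in\{0,\beta_t\}$, with an arbitrary adapted choice of coordinates, and assume $0<\underline cI\le\nabla^2J\le\bar cI$. Their Theorem 1 asserts almost sure convergence under (2) and $\sum\beta_t^2<\infty$, for martingale difference errors with conditional variance $O(1+\|\theta_t\|^2)$. Their Theorem 2 treats finite differences with increments $c_t$, under Blum's conditions

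$$\sum_t\beta_tc_t<\infty,\qquad\sum_t(\beta_t/c_t)^2<\infty.\tag{3}$$

Both proofs use the inequality $\theta_ig_i(\theta)\ge\underline c\,\theta_i^2$, with the minimizer at the origin. This inequality fails for $J=\theta_1^2+\theta_1\theta_2+\theta_2^2$ at $(1,-3)$, so we do not rely on those proofs. The revised version [2] admits nonconvex objectives. However, its sampling schemes give all coordinates the same probability, and the bias must be summable against the step sizes. See also [3].

Arbitrary schedules are allowed in [4, 5], for maps that are contractions in a weighted $\ell_\infty$ norm. For gradient methods this is a diagonal dominance requirement. The ODE method [6, 7] leads to a limiting system with an unknown diagonal gain, which is then controlled by assuming comparable update frequencies. The recent papers [8, 9] analyze particular adaptive step size rules for nonconvex problems. Without noise, "free-steering" relaxation for strictly convex functions is classical [10], and Powell [11] showed that coordinate methods can cycle on nonconvex ones.

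For synchronous updating, Wang, Chong and Kulkarni [12] proved, under suitable assumptions on the mean field, that the noise condition of Kushner and Clark [13] is necessary and sufficient. Benaïm [14] combines that condition with Sard's theorem to treat nonconvex $C^n$ objectives. These are the closest precedents for our results.

### 1.2 Contributions of the Present Paper

We carry that synchronous theory over to arbitrary schedules, and identify exactly the objectives for which this can be done. The two theorems of [1] follow as special cases. Strong convexity is replaced by a condition that holds for all convex and almost all nonconvex objectives, and the summability conditions are replaced by a necessary one.

The difficulty is that, with nonsummable errors, $J(\theta_t)$ need not be an almost supermartingale. Small uphill moves can accumulate while the schedule neglects the coordinates that would produce descent. We control these moves by an induction on the number of moving coordinates, together with a one-sided version of Sard's theorem.

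## 2 Convergence Theorems for Block Stochastic Gradient Descent

Throughout, **$J$ is either convex and $C^1$, or of class $C^n$**. Norms are Euclidean. A *run* is any solution of (1) with $\beta_{t,i}\to0$ for all $i$. Condition (2) is assumed only where stated.

An *$i$-window* is a finite interval $W$ of integers with $\sum_{t\in W}\beta_{t,i}\le1$. Its *window sum* is $\sum_{t\in W}\beta_{t,i}\xi_{t+1,i}$. The errors are *negligible* if

$$\Delta_r(\xi):=\max_i\ \sup_{i\text{-windows }W\subset[r,\infty)}\Big|\sum_{t\in W}\beta_{t,i}\xi_{t+1,i}\Big|\to0\quad\text{as }r\to\infty.\tag{4}$$

This is the Kushner–Clark condition, imposed on each coordinate separately. It holds whenever $\xi_t\to0$, however slowly.

A *slice* with free set $S\subseteq[n]$ is a set $P=\{x:x_i=a_i\ \forall i\notin S\}$. The stationary points of $J|_P$ form the set

$$C(P)=\{x\in P:g_i(x)=0\ \forall i\in S\}.$$

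A *continuum* is a nonempty compact connected set. We use two conditions on $J$.

**(R)** For every slice $P$, the gradient $g$ is constant on every continuum contained in $C(P)$.

**(G)** $J=J_0+J_1$, where $J_0$ is convex with Lipschitz gradient, $\liminf_{\|x\|\to\infty}J_0(x)/\|x\|^2>0$, and $\|\nabla J_1(x)\|=o(\|x\|)$ as $\|x\|\to\infty$.

For instance, a loss with bounded gradient plus a ridge penalty satisfies (G).

**Theorem 1.** *The following are equivalent.*

*(a) $J$ satisfies (R).*

*(b) Along every bounded run with negligible errors, $J(\theta_t)$ and $g(\theta_t)$ converge.*

*When these hold, every such run has $g_i(\theta_t)\to0$ for each $i$ with $\sum_t\beta_{t,i}=\infty$.*

To allow state-dependent errors, define $G_t=1+\max_{s\le t}\|\theta_s\|$.

**Theorem 2.** *Suppose (G) holds.*

*(a) If either $\{\xi_{t+1}\}$ or $\{\xi_{t+1}/G_t\}$ is negligible, then both are, and the run is bounded.*

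*(b) Suppose also that (R) and (2) hold, and that $\{x:g(x)=0\}$ is totally disconnected. Then $\theta_t$ converges to a stationary point if and only if the errors are negligible.*

**Theorem 3.** *(a) Every convex $C^1$ function satisfies (R).*

*(b) Let $U\subseteq\mathbb R^n$ be open, let $H\in C^2(U)$, and let $\chi\in C^\infty(U)$ be positive. For Lebesgue almost every polynomial $p$ of degree at most $2n-1$, the function $H+\chi p$ has a totally disconnected set of stationary points on $P\cap U$, simultaneously for all slices $P$.*

Take $U=\mathbb R^n$, $\chi=e^{-\|x\|^2}$, and any $H\in C^n$ satisfying (G). Then almost every perturbation $H+\chi p$ meets all the hypotheses on $J$ in Theorem 2. The exceptional set does not depend on the schedule, the errors or the initial point. This is the meaning of "almost every objective" here.

**Theorem 4.** *Suppose (G) holds. Let $\theta_t,\beta_{t,i},\xi_t$ be adapted to a filtration $\{\mathcal F_t\}$, with $\beta_{t,i}\le\beta_t$ for a deterministic sequence $\beta_t\to0$. Suppose*

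$$\xi_{t+1}=G_t(\mu_t+\zeta_{t+1}),\qquad E(\zeta_{t+1}|\mathcal F_t)=0,$$

*where $\mu_t$ is $\mathcal F_t$-measurable, and almost surely $\mu_t\to0$ or $\sum\beta_t\|\mu_t\|<\infty$. Assume one of the following, for all $t,i$ and deterministic $\sigma_t$:*

*(i) for some $q\ge2$, $E|\zeta_{t+1,i}|^q\le\sigma_t^q$ and $\sum\beta_t^{1+q/2}\sigma_t^q<\infty$;*

*(ii) $E(e^{\lambda\zeta_{t+1,i}}|\mathcal F_t)\le e^{\lambda^2\sigma_t^2/2}$ for all real $\lambda$, and $\beta_t\sigma_t^2\log t\to0$.*

*Then almost surely the run is bounded and the errors are negligible. If (R) holds, then $J(\theta_t)$ converges and $g(\theta_t)\to0$ almost surely on the event (2). If in addition the stationary points form a totally disconnected set, $\theta_t$ converges almost surely on that event.*

Theorem 1 of [1] follows by taking $\mu_t=0$, $q=2$ and $\sigma_t$ constant.

For central differences of a function with Lipschitz gradient, the noise assumptions of [1] give $\mu_t=O(c_t)$ and $\sigma_t=O(1/c_t)$. Since (3) forces $\beta_t\to0$, Theorem 2 of [1] also follows, and its condition $\sum\beta_tc_t<\infty$ can be replaced by $c_t\to0$. For $\beta_t=t^{-a}$ and $c_t=t^{-b}$, (3) requires $a>3/4$. Theorem 4 needs only $0<b<a-1/2$, or $0<b<a/2$ for Gaussian measurement noise.

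## 3 Proofs

### 3.1 Some Preliminaries on Critical Values

The first lemma is A. P. Morse's decomposition [15] with a parameter; compare Moreira [16]. We prove the version that we need.

**Lemma 1.** *Let $k\ge0$ and $A\subseteq\mathbb R^m\times\mathbb R^s$, with points written $(u,v)$. Then $A$ is a countable union of pieces $A'$ with the following property. There are an open set $O\subseteq\mathbb R^m\times\mathbb R^r$, $r\le s$, and a $C^1$ map $\psi:O\to\mathbb R^m\times\mathbb R^s$ that preserves $u$ and does not decrease distances, with $A'\subseteq\psi(O)$. Moreover, every $C^k$ function $h$ defined near $A$ and vanishing on $A$ satisfies*

$$h(\psi(u,w'))=o(\|w'-w\|^k)\quad\text{as }w'\to w,\text{ whenever }\psi(u,w)\in A'.\tag{5}$$

*Proof.* If $k=0$ or $s=0$, take $\psi$ to be the identity. Otherwise use induction on $s+k$.

Let $A^*$ consist of the points of $A$ at which $\nabla_vh=0$ for all such $h$. Decompose $A^*$ by the case $(s,k-1)$, and apply (5) to the components of $\nabla_vh$. This gives $\nabla_w(h\circ\psi)(u,w')=o(\|w'-w\|^{k-1})$. Integration yields (5) for $h$.

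By the implicit function theorem, each point of $A\setminus A^*$ has a neighborhood $V$ such that $A\cap V$ lies in a $C^k$ graph expressing one component of $v$ in terms of the remaining variables. The graph map $\Phi$ preserves $u$ and does not decrease distances. Apply the case $(s-1,k)$ to $\Phi^{-1}(A\cap V)$, on which $h\circ\Phi$ vanishes, and compose the resulting maps with $\Phi$, restricting their domains as needed. Countably many such $V$ cover $A\setminus A^*$. ∎

The next lemma is the one-sided Sard theorem.

**Lemma 2.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and $C^1$, or $C^n$. Suppose $\nabla F$ has a constant sign vector $\kappa\in\{-1,0,1\}^n$ on a set $E$, and that for $x,y\in E$,*

$$F(y)>F(x)\ \Longrightarrow\ \kappa_i(y_i-x_i)\le0\quad\forall i.\tag{6}$$

*Then $F(E)$ has Lebesgue measure zero.*

*Proof.* If $F$ is convex, $F(y)>F(x)$ would imply $F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle\ge F(y)$. So $F$ is constant on $E$.

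Now let $F$ be $C^n$. Let $v$ collect the coordinates with $\kappa_i=0$, and $u$ the others. Apply Lemma 1 to $E$ with $k=n-1$. It suffices to treat a bounded subset $E'$ of one piece.

Fix $x=\psi(u,w)\in E'$, and let $y=\psi(u',w')\in E'$ tend to $x$. Put $z=\psi(u,w')$. Applying (5) to $\nabla_vF$ and integrating gives

$$F(z)-F(x)=o(\|w'-w\|^n)=o(\|y-x\|^n).$$

The function $F\circ\psi$ is $C^1$, and its $u$-gradient at $(u,w)$ is $\nabla_uF(x)$, because $\nabla_vF(x)=0$. Hence

$$F(y)-F(z)=\langle\nabla_uF(x),u'-u\rangle+o(\|u'-u\|).$$

If $F(y)>F(x)$, then (6) makes the inner product at most $-c\|u'-u\|$, with $c=c(x)>0$. Thus $F(y)\le F(z)$ for $y$ near $x$. Symmetrically, $F(y)<F(x)$ implies $F(y)\ge F(z)$. In all cases

$$|F(y)-F(x)|\le|F(z)-F(x)|=o(\|y-x\|^n).$$

Given $\epsilon>0$, let $E_l$ be the set of $x\in E'$ such that $|F(y)-F(x)|\le\epsilon\|y-x\|^n$ for all $y\in E'$ within distance $1/l$. Cover $E'$ by at most $Cl^n$ cubes of diameter $1/l$, with $C$ independent of $l$ and $\epsilon$. Then $F(E_l)$ has outer measure at most $C\epsilon$. Since $E_l$ increases to $E'$, the same bound holds for $F(E')$. Let $\epsilon\to0$. ∎

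Splitting $C(P)$ according to the sign vector of $g$, Lemma 2 shows that

$$J(C(P))\text{ has measure zero for every slice }P.\tag{7}$$

Define

$$\pi(x)=\big(J(x),\,g(x),\,(x_ig_i(x))_{i\in[n]}\big),\qquad d(x,y)=\|\pi(x)-\pi(y)\|.$$

Thus $\pi$ records the value, the gradient, and each coordinate whose partial derivative is nonzero. By (7), condition (R) implies that

$$\pi\text{ is constant on every continuum contained in some }C(P).\tag{8}$$

### 3.2 Some Preliminaries on Chains

An *$\epsilon$-chain* is a finite sequence $Z=(z_0,\dots,z_N)$ with $\|z_{t+1}-z_t\|\le\epsilon$ and

$$g_i(z_t)(z_{t+1,i}-z_{t,i})\le0\quad\text{whenever }|g_i(z_t)|>\epsilon.$$

A *family* is a sequence of $\epsilon_k$-chains $Z^k$, all in one compact set $K$, with $\epsilon_k\to0$. A *subfamily* is obtained by passing to a subsequence and taking a consecutive segment of each chain. Along a subsequence, the point sets of a family converge in the Hausdorff metric. The limit is a continuum, because the steps tend to zero.

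Let $\nu_\delta(Z)$ be the largest $m$ for which there are indices $s_1<t_1\le s_2<\dots\le s_m<t_m$ with $d(z_{s_j},z_{t_j})\ge\delta$. We call these pairs *$\delta$-moves*. A family is *tame* if $\sup_k\nu_\delta(Z^k)<\infty$ for every $\delta>0$.

**Lemma 3.** *Assume (R). Suppose the first and last points of a tame family converge to $x$ and $y$, with $d(x,y)>0$. Then $J(y)<J(x)$.*

*Proof.* **Step 1: a limit curve.** We parametrize by counting moves, a standard device; compare [17]. Put $M_m=1+\sup_k\nu_{1/m}(Z^k)$. To the points of $Z^k=(z_0,\dots,z_N)$ assign the strictly increasing times

$$\tau_t=\frac t{N+1}+\sum_{m\ge1}\frac{\nu_{1/m}(z_0,\dots,z_t)}{2^mM_m}\in[0,2).$$

For $\tau\in[0,2]$, let $z^k(\tau)=z_t$, where $t$ is the largest index with $\tau_t\le\tau$.

A $1/m$-move takes time at least $2^{-m}/M_m$. Allowing for one extra step, we get, uniformly,

$$d(z^k(\tau),z^k(\tau'))\le1/m+o(1)\quad\text{if }|\tau-\tau'|<2^{-m}/M_m.$$

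By the Arzelà–Ascoli argument, a subsequence of $\pi\circ z^k$ converges uniformly to a continuous curve $\gamma:[0,2]\to\pi(K)$ from $\pi(x)$ to $\pi(y)$. Choose $x(\tau)\in K$ with $\pi(x(\tau))=\gamma(\tau)$. Then $J(x(\tau))$ and $\bar g(\tau):=g(x(\tau))$ are continuous.

On a closed interval where $\bar g_i\ne0$, the function $\operatorname{sgn}(\bar g_i)z_i^k(\tau)$ is nonincreasing for large $k$. There the $i$-th coordinate is a quotient of two components of $\pi$. Consequently

$$\operatorname{sgn}(\bar g_i)\,x_i(\tau)\text{ is continuous and nonincreasing on intervals where }\bar g_i\ne0.\tag{9}$$

**Step 2: monotonicity.** Let $T\subseteq[0,2]$ be a closed interval, and let $F(z)=J(z)-\eta z_i$, where either $\eta=0$ or $\bar g_i/\eta>1$ on $T$. On $T$, the function $F(x(\tau))$ is continuous, and $\nabla F(x(\tau))$ has the same signs as $\bar g(\tau)$. We claim that $F(x(\tau))$ is nonincreasing on $T$.

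Suppose instead that $F(x(a))<F(x(b))$ for some $a<b$ in $T$. For each level $c$ strictly between these values, let $\tau(c)$ be its first hitting time after $a$. This time is strictly increasing in $c$. Label $c$ by the sign vector of $\bar g(\tau(c))$, together with a rational interval around $\tau(c)$ on which the nonzero components remain nonzero.

By (9), the points $x(\tau(c))$ with a common label satisfy (6). By Lemma 2, their levels form a null set. There are only countably many labels, which is a contradiction.

**Step 3: strictness.** With $\eta=0$, Step 2 gives $J(y)\le J(x)$. Suppose equality holds, so that $J(x(\tau))$ is constant. Step 2 with $\eta\ne0$, combined with (9), then shows that $x_i(\tau)$ is constant on intervals where $\bar g_i\ne0$.

The curve $\gamma$ is not constant. Among the parameters at which it is not locally constant, choose $\tau^*$ so that $S=\{i:\bar g_i(\tau^*)=0\}$ has the fewest elements. Let $T$ be a closed interval neighborhood of $\tau^*$ in $[0,2]$ on which $\bar g_i\ne0$ for all $i\notin S$.

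At any point of $T$ where $\bar g_S:=(\bar g_i)_{i\in S}$ is nonzero, $\gamma$ is locally constant, by minimality. So each nonzero level set of $\bar g_S$ is open and closed in $T$. It misses $\tau^*$, and is therefore empty. Thus $\bar g_S=0$ on $T$.

Let $\Lambda$ be a Hausdorff limit of the sets $z^k(T)$. It is a continuum with $\pi(\Lambda)=\gamma(T)$. On $\Lambda$ we have $g_i=0$ for $i\in S$, and the remaining coordinates are constant. By (8), $\gamma$ is constant on $T$, contrary to the choice of $\tau^*$. ∎

**Lemma 4.** *Assume (R). Then every family is tame and satisfies*

$$\max_{s\le t}\,[J(z^k_t)-J(z^k_s)]\to0\quad\text{as }k\to\infty.\tag{10}$$

*Proof.* Say that a family is *confined to $S$* if, for each $i\notin S$, the oscillation of coordinate $i$ along $Z^k$ tends to zero. We prove both claims for such families by induction on $|S|$. The case $S=[n]$ is the lemma. The case $S=\emptyset$ follows from the uniform continuity of $\pi$ on $K$.

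Suppose a family confined to $S$ violates one of the claims. Pass to a subsequence along which the violation persists and the first points converge. The chains then approach a slice $P$ with free set $S$, uniformly. We pass to further subsequences as needed.

**Step 1: descent away from $C(P)$.** Consider a subfamily whose first points converge to $x\in P\setminus C(P)$, and whose last points stay at $d$-distance at least $\rho_0>0$ from $x$. We claim that, for this subfamily,

$$\liminf_k\ \min_tJ(z^k_t)<J(x).\tag{11}$$

Choose $i\in S$ with $g_i(x)\ne0$, and $0<\rho<\min\{\rho_0,|g_i(x)|/2\}$. Stop each chain at its first point with $d(x,\cdot)\ge\rho$. For large $k$, coordinate $i$ is monotone along the stopped chain.

The stopped family is tame. Otherwise, for some $\delta>0$ and along a subsequence, its chains contain $m_k^2$ successive $\delta$-moves, where $m_k\to\infty$. Divide each chain into $m_k$ successive segments containing $m_k$ moves each. By monotonicity, coordinate $i$ oscillates by at most $\operatorname{diam}(K)/m_k$ on one of them. These segments form a family that is confined to $S\setminus\{i\}$ and is not tame, contrary to the induction hypothesis.

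Lemma 3, applied to the stopped family, now gives (11).

**Step 2: proof of (10).** If (10) fails, there are $s_k<t_k$ with $J(z^k_{s_k})\to a$ and $J(z^k_{t_k})\to b>a$. By (7), choose $c\in(a,b)\setminus J(C(P))$.

Take the segment that starts just after the last index in $[s_k,t_k]$ with $J<c$, and ends at $t_k$. The first points converge to some $x\in P$ with $J(x)=c$, so $x\notin C(P)$. The last points stay away from $x$ in $d$-distance, since $b>c$. But $J\ge c$ on all these segments, which contradicts (11).

**Step 3: tameness.** Suppose $\nu_\delta(Z^k)\to\infty$. Since $J$ is bounded on $K$, two of the moves in $Z^k$ start at values of $J$ that differ by $o(1)$. By (10), the oscillation of $J$ between these two starting points is $o(1)$. The earlier move therefore gives a subfamily with endpoints $x^k,y^k$ such that $d(x^k,y^k)\ge\delta$, and on which $J$ tends uniformly to a constant $c$.

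Stop these segments when $d(x^k,\cdot)$ first reaches $\delta/2$. Let $\Lambda\subseteq P$ be a Hausdorff limit of the stopped segments. Since $\pi$ is not constant on $\Lambda$, (8) provides a point $x\in\Lambda\setminus C(P)$. It satisfies $J(x)=c$ and $\liminf d(x,y^k)\ge\delta/2$. The segments that start at points converging to $x$ and end at $y^k$ contradict (11). ∎

The last lemma connects BSGD with chains. It is a coordinatewise form of the noise decomposition in [12].

**Lemma 5.** *Consider a sequence of finite stretches $(\theta^k_t)$ of recursions (1), all in one compact set. Suppose that in the $k$-th stretch all step sizes and absolute window sums are at most $\epsilon_k\to0$. Then there is a family with $\max_t\|z_t^k-\theta_t^k\|\to0$.*

*Proof.* Drop the index $k$, and assume $\epsilon\le1/2$. For each $i$, divide the stretch into consecutive $i$-windows whose step sizes sum to at least $1/2$, followed by a remainder whose step sizes sum to less than $1/2$. On each full window, let $r_{t,i}$ be the $\beta_{t,i}$-weighted mean of $\xi_{t+1,i}$. On the remainder, put $r_{t,i}=0$. Then $|r_{t,i}|\le2\epsilon$.

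Summing from the start of the stretch, define

$$w_{t,i}=\sum_{s<t}\beta_{s,i}(\xi_{s+1,i}-r_{s,i}),\qquad z_t=\theta_t-w_t.$$

Completed full windows contribute zero, so $|w_{t,i}|\le3\epsilon$. Moreover,

$$z_{t+1,i}-z_{t,i}=-\beta_{t,i}[g_i(z_t)+e_{t,i}],\qquad e_t=g(\theta_t)-g(z_t)-r_t.$$

Uniform continuity of $g$ on compact sets gives $\max_t\|e_t\|\to0$ as $k\to\infty$. Hence these sequences form a family. ∎

### 3.3 Proof of Theorem 1

Assume (R), and take a bounded run with negligible errors. If $\pi(\theta_t)$ is not Cauchy, there is a $\delta>0$ such that, for each $k$, some finite stretch starting at time $k$ contains $k$ successive $2\delta$-moves. Lemma 5 produces a family that is not tame, contradicting Lemma 4. This proves (b).

Suppose $g_i(\theta_t)\to a\ne0$ and $\sum_t\beta_{t,i}=\infty$. Divide a tail of the run into infinitely many $i$-windows whose step sizes sum to at least $1/2$. On every sufficiently late window, $\theta_{t,i}$ moves by at least $|a|/4$ in the same direction. This contradicts boundedness, and proves the last assertion.

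For the converse we use a *steering construction*. Suppose $x\ne y$ differ only in coordinates from $S$, and $|g_i|\le\epsilon$ on the segment $[x,y]$ for $i\in S$. Update only $S$, with the errors

$$\xi_{t+1,i}=g_i(\theta_t)+\epsilon\,\frac{y_i-x_i}{\|y-x\|},\qquad i\in S,\tag{12}$$

and zero errors elsewhere. Use common step sizes that are at most $\epsilon$ and sum to $\|y-x\|/\epsilon$. The iterates then travel along the segment from $x$ to $y$, with $|\xi_{t+1,i}|\le2\epsilon$.

If (R) fails, some continuum in some $C(P)$ contains two points with different gradients. They can be joined by polygonal paths in $P$ that lie arbitrarily close to this continuum. Travel back and forth along such paths using (12), with $\epsilon\to0$. The run is bounded and its errors tend to zero, but its gradient does not converge. ∎

### 3.4 Proof of Theorem 2

Let $W\subset[r,\infty)$ be an $i$-window, and let $\lambda_t\in[0,M]$ be monotone on $W$. The sets $\{t\in W:\lambda_t>a\}$ are again $i$-windows. Integration over $a\in[0,M]$ gives

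$$\Big|\sum_{t\in W}\beta_{t,i}\lambda_t\xi_{t+1,i}\Big|\le M\Delta_r(\xi).\tag{13}$$

**(a)** Put $\tilde\xi_{t+1}=\xi_{t+1}/G_t$. By (13), negligibility of $\xi$ implies that of $\tilde\xi$, and the converse holds for bounded runs. It remains to prove boundedness when $\tilde\xi$ is negligible. We rescale at infinity, following an idea of Borkar and Meyn [18]. Normalization of the noise by the running size of the iterates appears in [4].

By (G) and the Arzelà–Ascoli theorem, there are $R_k\to\infty$ such that $J_0(R_kx)/R_k^2$ converges, with its gradient, locally uniformly to a convex $C^1$ function $F$. For some constants $0<\ell\le L$,

$$\ell\|x\|^2\le F(x)\le L\|x\|^2.$$

Also $g(R_kx)/R_k\to\nabla F(x)$ locally uniformly. The function $F$ satisfies (R) by Theorem 3(a), whose proof is independent of this one.

Fix $M>1$ with $\ell M^2>L$, and suppose the run is unbounded. Let $r_k$ and $s_k$ be the first times at which $\|\theta_t\|$ reaches $R_k$ and $MR_k$. Both tend to infinity. We have $\|\theta_{t+1}-\theta_t\|=o(G_t)$, because $g$ grows at most linearly, $\beta_{t,i}\to0$, and $\beta_{t,i}\tilde\xi_{t+1,i}\to0$. Hence the points $x_t=\theta_t/R_k$, $r_k\le t\le s_k$, lie in a fixed compact set, with $\|x_{r_k}\|\to1$ and $\|x_{s_k}\|\to M$.

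These points satisfy (1) for the objective $F$, with errors

$$(G_t/R_k)\,\tilde\xi_{t+1}+\big[\nabla F(x_t)-g(R_kx_t)/R_k\big].$$

The bracket tends to zero uniformly. For large $k$ and $t<s_k$, the monotone factor $G_t/R_k$ is at most $M+1$. By (13), the window sums tend to zero uniformly. Lemmas 4 and 5, applied to $F$, give

$$\limsup_k\,[F(x_{s_k})-F(x_{r_k})]\le0.$$

This contradicts $\ell M^2>L$.

**(b)** If the errors are negligible, part (a) and Theorem 1 show that the run is bounded and $g(\theta_t)\to0$. Since $\theta_{t+1}-\theta_t\to0$, the limit set is a connected set of stationary points. It is therefore a single point.

Conversely, on an $i$-window $[r,s)$, (1) gives

$$\sum_{t=r}^{s-1}\beta_{t,i}\xi_{t+1,i}=\theta_{s,i}-\theta_{r,i}+\sum_{t=r}^{s-1}\beta_{t,i}g_i(\theta_t).$$

If $\theta_t$ converges to a stationary point, the right side tends to zero as $r\to\infty$, uniformly over such windows. ∎

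### 3.5 Proof of Theorem 3

**(a)** This is an observation of Mangasarian [19]. Any $x,y\in C(P)$ minimize $J$ on $P$, so $J(x)=J(y)$, and $\langle g(y),x-y\rangle=0$. Thus $x$, like $y$, minimizes $J-\langle g(y),\cdot\rangle$ on $\mathbb R^n$. Hence $g(x)=g(y)$.

**(b)** Let $D$ be the dimension of the space of polynomials. Suppose some slice with free set $S$, $|S|=s\ge1$, has a connected set of stationary points in $U$ with more than one element. Some coordinate $j\in S$ then takes $n$ distinct rational values on this set, at points $x^1,\dots,x^n$.

There are countably many choices of $S$, $j$ and the rational values, so fix them. The points share their coordinates outside $S$. The possible tuples $(x^1,\dots,x^n)$ therefore range over an open subset of a space of dimension $(n-s)+n(s-1)=ns-s$. They must satisfy the $ns$ equations

$$\partial_i(H+\chi p)(x^l)=0,\qquad i\in S,\ l\in[n].\tag{14}$$

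The left sides are $C^1$ in the tuple and $p$, and their derivative with respect to $p$ is surjective. To see this, let $L_l$ be the Lagrange polynomial of degree $n-1$ in $x_j$ that equals one at $x^l$ and zero at the other points. The polynomial $L_l^2\,(x_i-x_i^l)$ changes only equation $(i,l)$, and changes it by $\chi(x^l)>0$.

Consequently the solutions of (14) form a $C^1$ manifold of dimension $D-s<D$. Its projection onto the space of polynomials has measure zero. ∎

### 3.6 Proof of Theorem 4

By Theorems 1 and 2, it suffices to show that $\mu_t+\zeta_{t+1}$ is almost surely negligible. For $\mu_t$ this is immediate. For $\zeta_{t+1}$ we adapt the estimates of [14, Section 4] to random step sizes. Fix $i$, and discard finitely many terms so that $\beta_t\le1$.

**(i)** Put $T_t=\sum_{s<t}\beta_{s,i}$ and $B_m=\{t:m\le T_t<m+1\}$. The step sizes in $B_m$ sum to at most $2$. The process

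$$X^m_t=\sum_{s<t}I_{\{s\in B_m\}}\beta_{s,i}\zeta_{s+1,i}$$

is a martingale. The Burkholder–Davis–Gundy and Hölder inequalities give

$$\sum_mE\sup_t|X^m_t|^q\le C_q\sum_mE\Big(\sum_{t\in B_m}\beta_{t,i}^2\zeta_{t+1,i}^2\Big)^{q/2}\le C_q2^{q/2-1}\sum_t\beta_t^{1+q/2}\sigma_t^q<\infty.$$

Thus, almost surely, each $X^m_t$ converges as $t\to\infty$, and $\sup_t|X^m_t|\to0$ as $m\to\infty$. An $i$-window meets at most two of the sets $B_m$. This proves negligibility if $T_t\to\infty$. Otherwise all late times lie in a single $B_m$, and negligibility follows from the convergence of $X^m_t$.

**(ii)** Fix $r$, and set $a_t=\beta_{t,i}I_{\{\beta_{r,i}+\dots+\beta_{t,i}\le1\}}$ for $t\ge r$. Then $a_t$ is $\mathcal F_t$-measurable, and

$$\sum_{t\ge r}a_t^2\sigma_t^2\le v_r:=\sup_{t\ge r}\beta_t\sigma_t^2=o(1/\log r).$$

Apply the maximal inequality to the exponential supermartingales of $\pm\sum a_t\zeta_{t+1,i}$. The probability that some window starting at $r$ has absolute sum greater than $\epsilon$ is at most $2\exp(-\epsilon^2/(2v_r))$. This is summable in $r$ for every $\epsilon>0$, so the Borel–Cantelli lemma completes the proof. ∎

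## 4 Counterexamples

In each example the schedule satisfies (2), and the errors tend to zero.

**Example 1: (R) cannot be dropped, even under (2).** This is Powell's cycle [11]. Let $J\in C^\infty(\mathbb R^3)$ equal $-(x_1x_2+x_2x_3+x_3x_1)$ for $\|x\|\le2$, and $\|x\|^2$ for $\|x\|\ge3$. Then (G) holds. The segment $\{(s,1,-1):|s|\le1\}$ and its coordinate permutations form a closed hexagon. On this segment $g=(0,1-s,-1-s)$. By (12), a run can circle the hexagon forever, with $\|g(\theta_t)\|\ge\sqrt2$.

**Example 2: $C^n$ cannot be replaced by $C^{n-1}$.** Whitney [20] constructed $H\in C^{n-1}(\mathbb R^n)$ that is nonconstant on an arc $\Gamma$ of stationary points. By his extension theorem, $H$ may be taken $C^\infty$ off $\Gamma$. Choose a smooth $\chi\ge0$ with zero set $\Gamma$, and let $J=H+\chi p$ be as in Theorem 3(b), with $U=\mathbb R^n\setminus\Gamma$. On $\Gamma$ we have $J=H$ and $g=0$.

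A continuum that has more than one point and meets $U$ contains such a continuum within $U$. So every continuum in a set $C(P)$ is a point or lies in $\Gamma$, and (R) holds. Nevertheless, (12) with $S=[n]$ moves the iterates back and forth near $\Gamma$, so that $J(\theta_t)$ does not converge.

**Example 3: (G) cannot be replaced by coercivity, even for smooth convex $J$.** Let $u_0,u_1,u_2$ be the standard basis of $\mathbb R^3$, extended by $u_{k+3}=-u_k$. Let $\varphi(s)=-\sqrt s$ for $s\ge4$, and $\varphi(s)=-1-s/4$ for $s\le4$. Define

$$f_m(x)=\langle u_{m-1},x\rangle+\varphi(\langle2u_{m-1}-u_m,x\rangle),\qquad F=\max_{m\bmod6}f_m.$$

The function $F$ is convex and Lipschitz. Since $\varphi(s)\ge-1-s/4$, it satisfies $F(x)\ge\|x\|_\infty/4-1$. Let $J$ be its convolution with a smooth probability density supported in the unit ball. Then $J$ is smooth, convex and coercive, with bounded Lipschitz gradient.

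Put $y_k=ku_k+(k-1)u_{k-1}+(k-2)u_{k-2}$, so that $y_k-y_{k-1}=(2k-3)u_k$. Within distance $2$ of $y_k$,

$$f_{k-1},\,f_k=k-\sqrt k+O(1),\qquad f_{k+1}=k-\sqrt{3k}+O(1),$$

and the other three functions are at most $-k/4+O(1)$. For large $k$, only $f_{k-1}$ and $f_k$ can attain the maximum there. Their derivatives along $u_k$ are at most $k^{-1/2}$. Thus $\langle u_k,g\rangle\le k^{-1/2}$ at $y_k$, and by convexity on all of $[y_{k-1},y_k]$.

On this segment, update only the coordinate along $u_k$, with error $2k^{-1/2}u_k$ and step size $1/k$. Shorten the last step so as to arrive at $y_k$. Each step advances by at least $k^{-1/2}$ times its step size, so $y_k$ is reached in finitely many steps. The resulting run is unbounded. Every coordinate travels an infinite distance at bounded speed, so (2) holds.

## 5 Conclusions

For convex $C^1$ objectives and for $C^n$ objectives, condition (R) characterizes convergence of the value and the gradient along all bounded BSGD runs with negligible errors. It holds for every convex objective and almost every nonconvex one. Under the hypotheses of Theorem 2(b), the coordinatewise Kushner–Clark condition is exactly what convergence requires of the noise.

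Two limitations remain. The results give no rates. Also, the necessity of (R) is proved with schedules that may freeze some coordinates. Example 1 shows that some restriction on $J$ is still needed under (2), but the weakest such restriction is not determined here.
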